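# A necessary and sufficient condition on the signal for tightness of the asymptotic variance of particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the bootstrap particle filter obeys a central limit theorem whose variance depends on the observations. Favetto proved that these variances are tight in time when the kernel of the hidden chain lies between two multiples of a fixed measure. We find the exact condition, among all kernels with an invariant probability. The variances are tight for all positive bounded likelihoods and all observations subject to a logarithmic moment bound if and only if the chain, started from a density bounded by $M$, mixes in $L^2$ in time $o(\log M)$. No minorization, drift function, transition density or decay of the likelihood is needed. Doeblin's condition alone is not sufficient. We also extend Favetto's theorem, with his hypothesis on the observations unchanged, to a class of kernels that includes Gaussian autoregressions.

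**Key words:** Hidden Markov model, Particle filter, Asymptotic variance, Tightness, Warm start, Hypercontractivity

## 1 Introduction

In a hidden Markov model, a Markov chain $(X_k)$ with kernel $Q$, the signal, is seen only through observations $(Y_k)$ with likelihood $g(Y_k|X_k)$. The predictor $\eta_k$ is the law of $X_k$ given $Y_0,\dots,Y_{k-1}$, and the filter $\hat\eta_k$ is its law given $Y_0,\dots,Y_k$. The bootstrap particle filter approximates both with $N$ simulated particles. For a test function $f$, the two errors multiplied by $\sqrt N$ are asymptotically normal, with variances $\Delta_k(f)$ and $\Gamma_k(f)$. These variances fix the width of the confidence intervals, so one wants to know whether they remain of order one as $k$ grows.

Time-uniform bounds were first obtained under strong mixing assumptions (Del Moral and Guionnet (2001), Chopin (2004)). Del Moral and Jacod (2001b) treated the observations as random and proved tightness for the linear Gaussian model. Favetto (2012, Theorem 1 of the 2009 preprint) proved tightness for bounded $f$ and a general likelihood $0<g\le1$, assuming

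$$\epsilon_-\,\mu\le Q(x,\cdot)\le\epsilon_+\,\mu\quad\text{for all }x \tag{1}$$

and, for some $\delta>0$,

$$\sup_k\mathbf E\,\big|\log\eta_k(g(Y_k|\cdot))\big|^{1+\delta}<\infty. \tag{2}$$

Later work localized (1). Whiteley (2013) combined a local version of it with a multiplicative drift condition, and bounded the variance for observations confined to a suitable set. Douc, Moulines and Olsson (2014) proved tightness for stationary ergodic, possibly misspecified, observations when the likelihood is small outside local Doeblin sets. Schweizer (2012) used spectral gaps and hyperboundedness for sequential MCMC, where each kernel preserves the current target and mixes fast enough relative to the weights. For a fixed number of particles, see van Handel (2009) on time averages and Del Moral, Gerber and Jasra (2026) on time-homogeneous potentials. All these conditions are sufficient ones.

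Here we determine which signals have tight variances whatever the shape of the likelihood. Let $\pi$ be invariant for $Q$, and let $\tau(M)$ be the time the chain needs to approach $\pi$ in $L^2(\pi)$ from any law below $M\pi$. Theorem 1 shows that the exact condition is

$$\tau(M)=o(\log M).$$

If it holds, the variances are tight for every positive bounded likelihood and every stationary sequence of observations with a first logarithmic moment, uniformly over a class of unbounded test functions. If it fails, there are a likelihood bounded above and below, a fixed sequence of observations and a bounded $f$ for which the variances are unbounded. To our knowledge no such characterization was known.

For a mixing chain, the condition follows from the upper bound in (1) alone, from compactness, from hyperboundedness, or from a multiplicative drift with a local upper bound. It also holds for chains that have no local Doeblin set of positive measure. It does not follow from the lower bound in (1): we give a correctly specified model with a Doeblin signal whose variance grows exponentially. Unlike the results of Whiteley and of Douc, Moulines and Olsson, ours do not cover signals without an invariant probability.

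Condition (2) involves no stationarity. Theorem 2 keeps (2) as it stands and replaces (1) by a pair of hypercontractive inequalities, so Favetto's theorem is a special case of it.

Section 2 sets out the assumptions and two preliminary propositions. Section 3 proves upper and lower bounds and deduces the two theorems. Section 4 discusses the assumptions on examples, and Section 5 treats Gaussian signals. The proof of Proposition 2 and two lemmas are in the Appendix.

## 2 Setting, assumptions and preliminary results

Let $Q$ be a Markov kernel on a measurable space $\mathcal X$, with an invariant probability $\pi$. We write $\langle u,v\rangle=\pi(uv)$ and $\|u\|_p=\pi(|u|^p)^{1/p}$ for $p>0$. The adjoint $Q^*$ maps the density of $\nu$ to that of $\nu Q$. Both $Q$ and $Q^*$ are positive, preserve constants and integrals, and contract $L^p(\pi)$ for $p\ge1$. Set

$$\mathcal D(M)=\{u:\ 0\le u\le M,\ \pi(u)=1\},$$

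$$\tau(M)=\inf\{n\ge0:\ \|Q^{*n}u-1\|_2\le\tfrac12\ \text{ for all }u\in\mathcal D(M)\}.$$

The likelihood $g(y|x)$ is a jointly measurable density in $y$ with respect to some dominating measure, and $g_k=g(Y_k|\cdot)$. The observations need not come from the model. Their law is denoted by $\mathbf P$, while $\mathbb P_\nu$ is the law of the chain started from $\nu$. Put

$$b_k=\pi(|\log g_k|),\qquad b[i,j)=b_i+\dots+b_{j-1}.$$

The assumptions are the following.

**(A0)** For some $r\ge0$, the initial law $\eta_0$ is such that $\eta_0Q^r$ has a density in $L^8(\pi)$.

**(A1)** $\tau(M)=o(\log M)$ as $M\to\infty$.

**(B0)** $0<g\le1$.

**(B1)** $b_k\le\xi_k$ for all $k$, where $(\xi_k)$ is a stationary integrable sequence.

If $\sup_xg(y|x)$ is finite and measurable, the bound $g\le1$ is obtained by changing the dominating measure. Assumption (B1) holds for stationary observations with $\mathbf Eb_0<\infty$. It also holds for arbitrary observations if $\inf g>0$.

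Let $L_kf=g_k\,Qf$ and $L_{i,j}=L_i\cdots L_{j-1}$, with $L_{i,i}$ the identity. Then

$$Z_k=\eta_0L_{0,k}1,\qquad \eta_k=\frac{\eta_0L_{0,k}}{Z_k},\qquad c_k=\eta_k(g_k)=\frac{Z_{k+1}}{Z_k},\qquad \hat\eta_k(f)=\frac{\eta_k(g_kf)}{c_k}.$$

For given $k$ and $f$, put $u_i=L_{i,k}(f-\eta_kf)$. The asymptotic variance of the particle predictor (Del Moral and Jacod (2001a)) is

$$\Delta_k(f)=\sum_{i=0}^k\Delta_{i,k}(f),\qquad \Delta_{i,k}(f)=\Big(\frac{Z_i}{Z_k}\Big)^2\eta_i(u_i^2). \tag{3}$$

That of the particle filter satisfies (Favetto (2012), Proposition 1 of the preprint)

$$\Gamma_k(f)=c_k^{-2}\Delta_k\big(g_k(f-\hat\eta_kf)\big),\qquad \Delta_{k+1}(f)=\operatorname{Var}_{\eta_{k+1}}(f)+\Gamma_k(Qf). \tag{4}$$

These formulae make sense for square integrable $f$, and they are all that we use about the algorithm.

We say that *the variances are tight* if for each $\zeta>0$ there is a constant $D$ such that, for each $k\ge r$, on an event of $\mathbf P$-probability at least $1-\zeta$,

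$$\Delta_k(f)+\Gamma_k(f)\le D\|f\|_8^2\quad\text{for all }f\in L^8(\pi).$$

In particular $(\Delta_k(f))_{k\ge0}$ and $(\Gamma_k(f))_{k\ge0}$ are then tight for every bounded $f$.

**Proposition 1.** *Assume (A0) and (B0). For $i\le j\le k$,*

$$\Delta_{i,k}(f)\le (Z_i/Z_j)\,\Delta_{j,k}(f). \tag{5}$$

*For $k\ge r$, $\eta_k$ has a density $\phi_k$, and $\|\phi_r\|_8\le C/Z_r$ with $C$ deterministic. If $U_k$ bounds $\sum_{i=r}^k\Delta_{i,k}(f)$ for all $f$ with $\eta_kf=0$ and $\|f\|_8\le1$, then for all $f\in L^8(\pi)$*

$$\Delta_k(f)+\Gamma_k(f)\le 8\,(1+r/Z_r)\,c_k^{-4}\,\|\phi_k\|_4^2\,U_k\,\|f\|_8^2 .$$

*Proof.* Since $L_{i,j}1\le1$, we have $u_i^2\le L_{i,j}(u_j^2)$, which gives (5). The statements on densities follow from $\eta_k\le\eta_0Q^k/Z_k$. By (5), the terms $i<r$ of (3) add up to at most $r\Delta_{r,k}(f)/Z_r$. The functions $f-\eta_kf$ and $g_k(f-\hat\eta_kf)$ are centred under $\eta_k$ and have $L^8$ norm at most $2\|\phi_k\|_4\|f\|_8/c_k$. Now use (4). □

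The next proposition puts (A1) in a form that is invariant under time reversal. Let

$$\alpha_m=\sup\{|\langle u,Q^mv\rangle-\pi(u)\pi(v)|:\ |u|\le1,\ |v|\le1\}.$$

**Proposition 2.** *Assumption (A1) holds if and only if $\alpha_m\to0$ and, for every $H\ge1$ and all sufficiently large $m$,*

$$\langle u,Q^mv\rangle\le e^m\quad\text{for all }u,v\in\mathcal D(e^{Hm}). \tag{6}$$

The proof is in Section 6.1.

## 3 Tightness of the asymptotic variances

### 3.1 An upper bound for fixed observations

**Proposition 3.** *Assume (A1) and (B0), and let $\lambda,M_0\ge1$. There are positive constants $\varepsilon,\gamma,C$, depending only on $(Q,\pi)$, $\lambda$ and $M_0$, with the following property. Suppose that $\eta_0$ has a density with $\|\phi_0\|_8\le M_0$ and that, for some $k\ge0$ and $R\ge0$,*

$$b[i,j)\le\lambda(j-i)+\varepsilon(k-j)+R\qquad(0\le i\le j\le k). \tag{7}$$

*Then $\|\phi_k\|_4$ and, if $k\ge1$, $1/c_{k-1}$ are at most $e^{C(1+R)}$. Moreover, if $\eta_kf=0$ and $\|f\|_8\le1$,*

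$$\Delta_{i,k}(f)\le e^{C(1+R)-\gamma(k-i)}\qquad(0\le i\le k).$$

The proof compares a weak and a strong norm, in the tradition of Doeblin and Fortet (1937). The two norms are comparable at times when little mass has recently been lost, and we count such times as in the lemma of Pliss (1972).

*Proof.* Put $\Lambda=24\lambda$, $\Lambda'=8(\Lambda+1)$ and $a_j=Z_j\phi_j$. Let $u_j^\sigma$, for $\sigma\in\{+,-\}$, be the positive and negative parts of $u_j$. Then

$$a_{j+1}=Q^*(g_ja_j)\le Q^*a_j,\qquad u_j^\sigma\le L_ju_{j+1}^\sigma\le Qu_{j+1}^\sigma .$$

Define envelopes of the masses of these functions by $\tilde Z_0=1$, $W_{k+1}^\sigma=1$ and

$$\tilde Z_j=\max(Z_j,\ e^{-\Lambda}\tilde Z_{j-1}),\qquad W_j^\sigma=\max(\|u_j^\sigma\|_1,\ e^{-\Lambda'}W_{j+1}^\sigma).$$

The first is nonincreasing in $j$ and the second is nondecreasing. Apply Lemma 1 of the Appendix to $a_j,\dots,a_0$ with $W=M_0\tilde Z_j$, and to $u_j^\sigma,\dots,u_k^\sigma$ with $W=e^{\Lambda'}W_j^\sigma$. It gives a constant $K\ge2$ such that

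$$\|a_j\|_4\le K\tilde Z_j,\qquad \|u_j^\sigma\|_4\le KW_j^\sigma\qquad(0\le j\le k). \tag{8}$$

Since $\langle a_j,u_j\rangle=0$, we may set

$$w_j=\frac{\langle a_j,u_j^+\rangle}{Z_k}=\frac{\langle a_j,u_j^-\rangle}{Z_k},\qquad V_j^\sigma=\frac{\tilde Z_jW_j^\sigma}{Z_k}.$$

The sequence $(w_j)$ is nondecreasing. By (8) and the Cauchy–Schwarz inequality,

$$w_j\le K^2V_j^\sigma,\qquad \Delta_{j,k}(f)\le K^3\big((V_j^+)^2+(V_j^-)^2\big). \tag{9}$$

Let $m$ be the integer that Lemma 2 of the Appendix associates with $K$. Call a time $j\le k$

- *regular* if $\tilde Z_j=Z_j$;
- *$\sigma$-regular* if $W_j^\sigma=\|u_j^\sigma\|_1$;
- *good* if it is regular, $j+m\le k$ and $b[j,j+m)\le8\lambda m$.

Write $E_i=1+R+\varepsilon(k-i)$. None of the constants $C,C_1,C_2$ below depends on $\varepsilon$, which is chosen last.

*Step 1: most times are good.* Fix $i\le t\le k$. Let $s$ be the last regular time not exceeding $i$; it exists because $0$ is regular. By (8), inequality (22) of Lemma 2 applies to $a_s$. Together with (7) it yields

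$$\log(Z_s/Z_t)\le2\lambda(t-s)+C_1E_s .$$

We impose $C_1\varepsilon\le\lambda$. As $E_s=E_i+\varepsilon(i-s)$, it follows that

$$\log(Z_s/Z_t)\le3\lambda(t-s)+C_1E_i. \tag{10}$$

Take first $i=t=k$. Then $\tilde Z_k=e^{-\Lambda(k-s)}Z_s$, so

$$\tilde Z_k/Z_k\le e^{C_1(1+R)}. \tag{11}$$

With (8) and $Z_{k-1}\le e^\Lambda\tilde Z_k$, this proves the bounds on $\|\phi_k\|_4$ and $1/c_{k-1}$.

Return to general $i\le t$. At each irregular time, $\tilde Z$ is multiplied by $e^{-\Lambda}$. By (10), there are thus at most $(t-s)/8+C_1E_i$ irregular times in $(s,t]$. All the times in $(s,i]$ are among them, so at most $(t-i)/8+C_1E_i$ lie in $(i,t]$.

By (7), the sum of $b[j,j+m)$ over the times $j\in[i,t)$ with $j+m\le k$ is at most $m(\lambda(t-i+m)+E_i)$. So at most $(t-i+m)/8+E_i$ of its terms exceed $8\lambda m$. Consequently

$$\#\{\text{good times in }[i,t)\}\ge\tfrac34(t-i)-CE_i. \tag{12}$$

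*Step 2: estimates at a good time.* Let $j$ be good and put $\beta=\frac18\exp(-512K^4\lambda m)$. If $j+m$ is $\sigma$-regular, then (8) and (21) give

$$Z_kw_{j+m}=\langle a_j,L_{j,j+m}u_{j+m}^\sigma\rangle\ge\beta\,\tilde Z_jW_{j+m}^\sigma. \tag{13}$$

Suppose that $j+m$ is $\sigma$-regular for both signs. The identity $(x-y)^+=x-x\wedge y$, with (21) and (9), gives

$$w_{j+m}-w_j=\frac{\langle a_j,\ L_{j,j+m}u_{j+m}^+\wedge L_{j,j+m}u_{j+m}^-\rangle}{Z_k}\ge\beta\min_\sigma V_{j+m}^\sigma\ge\frac{\beta}{K^2}\,w_{j+m}. \tag{14}$$

*Step 3: decay of the weak norm.* Put $\gamma=\beta/(2mK^2)\le1$. We claim that

$$w_i\le e^{CE_i-\gamma(k-i)}\qquad(0\le i\le k). \tag{15}$$

Let $n=k-i$. Suppose first that, for some $\sigma$, at least $n/8$ times in $[i,k]$ are not $\sigma$-regular. Then $W_i^\sigma\le e^{-(\Lambda+1)n}$. Since $\tilde Z_i\le e^{\Lambda n}\tilde Z_k$, the claim follows from (9) and (11).

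Otherwise, by (12), inequality (14) holds for at least $n/2-CE_i$ good times $j\in[i,k)$. Keeping every $m$-th of them, starting with the first, makes the intervals $[j,j+m)$ disjoint. As $(w_j)$ is monotone, we get $w_i\le w_k\,e^{CE_i-\gamma n}$. Finally $w_k\le K^2\tilde Z_k/Z_k$, and (11) completes the proof of (15).

*Step 4: decay of the strong norm.* Fix $i$ and $\sigma$. Let $t$ be the first good time $t\ge i$ for which $t+m$ is $\sigma$-regular, and put $t'=t+m$. If there is no such time, put $t=k$ and $t'=k+1$. In both cases

$$\tilde Z_tW_{t'}^\sigma/Z_k\le e^{CE_i-\gamma(k-t)},$$

by (13) and (15) in the first case and by (11) in the second.

For each good $j\in[i,t)$, the time $j+m$ lies in $[i,t')$ and is not $\sigma$-regular. Hence (12) gives

$$W_i^\sigma\le W_{t'}^\sigma\exp\big(CE_i-\tfrac34\Lambda'(t-i)\big).$$

Also $\tilde Z_i\le e^{\Lambda(t-i)}\tilde Z_t$, and $\frac34\Lambda'-\Lambda\ge\gamma$. Multiplying these bounds, we obtain

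$$V_i^\sigma\le e^{C_2E_i-\gamma(k-i)}.$$

Choose $\varepsilon=\min(\lambda/C_1,\ \gamma/(2C_2))$ and apply (9). □

**Remark.** If $b_j\le\lambda$ for all $j$, then (7) holds with $R=0$. The bounds of Proposition 3 are then uniform in time and in the observations.

### 3.2 A lower bound

**Proposition 4.** *Let $\eta_0=\pi$. Suppose that (6) fails for some $H\ge1$ and some $m\ge2$, and put $\kappa=e^{2H}$. Then there are functions $g_0,\dots,g_{m-1}$ with values in $\{1/\kappa,1\}$, a time $k<m$ and a set $A$ such that*

$$\Delta_k(1_A)\ge\frac{e^{m/2}}{16\kappa^2m^2}.$$

*Proof.* Take $u,v\in\mathcal D(e^{Hm})$ with $\langle u,Q^mv\rangle>e^m$. The process $Q^{m-l}v(X_l)$, $0\le l\le m$, is a martingale with values in $[0,e^{Hm}]$. Let

$$A_l=\{Q^{m-l}v>e^{m/2}\},\qquad J=\inf\{l\le m:X_l\in A_l\},\qquad F=\{X_l\in A_l\text{ for all }l\le m\}.$$

Doob's inequality gives $\mathbb P_\pi(J\le m)\le e^{-m/2}\le\frac12$. Now start the chain from $u\pi$ and stop the martingale at the first $l$ with $X_l\notin A_l$. This gives

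$$e^m<e^{m/2}+e^{Hm}\,\mathbb P_{u\pi}(F)\le e^{m/2}+\kappa^m\,\mathbb P_\pi(F),$$

so that $\kappa^m\mathbb P_\pi(F)\ge2$.

Formula (3) is unchanged when the $g_l$ are multiplied by a constant. We may therefore take $g_l=\kappa$ on $A_l$ and $g_l=1$ elsewhere. Let $G_k=\prod_{l<k}g_l(X_l)$. Then $Z_k=\mathbb E_\pi G_k$ is nondecreasing, $Z_0=1$ and $Z_m\ge2$.

Fix $k<m$ and $f=1_{A_k}$. We split the identity $\mathbb E_\pi[G_ku_k(X_k)]=0$ according to the value of $J$. Since $G_i=1$ on $\{J\ge i\}$, the Markov property gives

$$\eta_k(A_k)\,\mathbb P_\pi(J>k)=\sum_{i=0}^k\mathbb E_\pi[1_{J=i}\,u_i(X_i)]\le\mathbb P_\pi(J\le k)^{1/2}\Big(\sum_{i=0}^k\mathbb E_\pi[G_i\,u_i(X_i)^2]\Big)^{1/2}.$$

Here $\mathbb E_\pi[G_iu_i(X_i)^2]=Z_i\eta_i(u_i^2)\le Z_k^2\Delta_{i,k}(f)$, because $Z_i\ge1$. Therefore

$$\frac1{Z_k}-\frac1{Z_{k+1}}=\frac{(\kappa-1)\eta_k(A_k)}{Z_{k+1}}\le2\kappa\,e^{-m/4}\,\Delta_k(1_{A_k})^{1/2}.$$

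The left-hand sides, for $k<m$, add up to at least $\frac12$. The result follows. □

### 3.3 The characterization

We can now state the main result.

**Theorem 1.** *Let $Q$ be a Markov kernel with an invariant probability $\pi$. The following are equivalent.*

*(i) $\tau(M)=o(\log M)$.*

*(ii) The variances are tight for every initial law satisfying (A0), and for every likelihood and observation process satisfying (B0)–(B1).*

*(iii) For $\eta_0=\pi$, every likelihood with $0<\inf g\le\sup g\le1$, every fixed sequence of observations and every bounded $f$, we have $\sup_k\Delta_k(f)<\infty$.*

*In (iii), $\Delta_k$ may be replaced by $\Gamma_k$.*

*Proof.* (i) ⇒ (ii). Extend $(\xi_k)$ to a two-sided stationary sequence and put $\Sigma_q=\xi_{-1}+\dots+\xi_{-q}$. By Birkhoff's theorem, $\Sigma_q/q$ converges almost surely to a finite random variable $\bar\xi$. For every $k$, the smallest $R$ satisfying (7) is stochastically smaller than

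$$R^*=\sup_{0\le p\le q}\{\Sigma_q-\Sigma_p-\lambda(q-p)-\varepsilon p\}.$$

This variable is almost surely finite on $\{\bar\xi<\lambda\}$, for every $\varepsilon>0$. Indeed, with $\delta=\min(\lambda-\bar\xi,\varepsilon/2)$, there is a finite random $D$ such that $|\Sigma_q-q\bar\xi|\le\delta q+D$ for all $q$, and then $R^*\le2D$.

Given $\zeta>0$, choose $\lambda$ and $M_0$ with $\mathbf P(\bar\xi\ge\lambda)<\zeta$ and $\mathbf P(\|\phi_r\|_8>M_0)<\zeta$. Take $\varepsilon$ from Proposition 3, and then $R$ with $\mathbf P(R^*>R)<2\zeta$. For each $k\ge r$, Proposition 3 applies with probability at least $1-3\zeta$ to the model started from $\eta_r$ at time $r$. Hence the quantities $\|\phi_k\|_4$, $1/c_k$ and $U_k$ of Proposition 1 are bounded in probability, uniformly in $k$. This proves (ii).

(ii) ⇒ (iii). Assumption (B1) holds with a constant sequence $(\xi_k)$, so (iii) holds for both $\Delta_k$ and $\Gamma_k$. By (4), the statement for $\Gamma_k$ implies the one for $\Delta_k$.

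(iii) ⇒ (i). Every sequence $(g_l)$ of measurable functions with values in $[1/\kappa,1]$ arises from a likelihood as in (iii). To see this, take the observation space $\mathbb N\times\{0,1\}$, give each point $(l,\cdot)$ the mass $2^{-l-1}/(1+1/\kappa)$, and set

$$g((l,0)|x)=g_l(x),\qquad g((l,1)|x)=1+1/\kappa-g_l(x),\qquad Y_l=(l,0).$$

Each $\Delta_k^{1/2}$ is a continuous seminorm on the bounded measurable functions. By the uniform boundedness principle, every such sequence $(g_l)$ satisfies

$$\sup_k\ \sup_{|f|\le1}\Delta_k(f)<\infty. \tag{16}$$

For $g_l\equiv1$ we have $\Delta_k(f)=\sum_{n\le k}\|Q^nf-\pi f\|_2^2\ge(k+1)\|Q^kf-\pi f\|_2^2$. Thus $\alpha_k\to0$.

Suppose that (i) fails. By Proposition 2, (6) fails for some $H$ and infinitely many $m$. Proposition 4 then provides finite strings of functions with values in $[1/\kappa,1]$, for a fixed $\kappa$, which produce arbitrarily large variances when started from $\pi$.

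Concatenate these strings, separating them by runs of $g_l\equiv1$. After any finite string the predictor has a bounded density. Since $\alpha_n\to0$, a long enough run brings it as close to $\pi$ in total variation as we wish. For a fixed string and a fixed bounded $f$, (3) is continuous in the initial law for that distance, and the earlier times only add nonnegative terms. With sufficiently long runs, the concatenated sequence therefore contradicts (16). □

### 3.4 Observations with an arbitrary distribution

Under a two-sided assumption on the signal, (B1) can be replaced by (2).

**(A1′)** There are $K\ge1$ and $0<s<1<p<2$ such that, for all $u,v\ge0$,

$$K^{-1}\|u\|_s\|v\|_s\le\langle u,Qv\rangle\le K\|u\|_p\|v\|_p .$$

Condition (1) gives $K^{-1}\pi\le Q(x,\cdot)\le K\pi$ with $K=\epsilon_+/\epsilon_-$. It therefore implies (A1′), and also (A0) with $r=1$ for every $\eta_0$.

**Theorem 2.** *Under (A0), (A1′), (B0) and (2), the variances are tight.*

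*Proof.* We use Proposition 1 and relabel time $r$ as time $0$. By (2), the variable $\log\|\phi_0\|_4$ then belongs to $L^{1+\delta}(\mathbf P)$. Constants $C$ depend only on $K,s,p$.

For $T\in\{Q,Q^*\}$, the upper bound in (A1′) gives $\|Tv\|_4^2\le\|T(v^2)\|_2\le K\|v\|_{2p}^2$. Define $\theta\in(0,1)$ by $\frac1{2p}=\frac\theta4+\frac{1-\theta}s$. Hölder's inequality yields

$$\max\big(\|v\|_2,\ K^{-1}\|Tv\|_4\big)\le\|v\|_4^\theta\,\|v\|_s^{1-\theta}. \tag{17}$$

Let $\hat\phi_j=g_j\phi_j/c_j$ and $S_j=1+\log(\|\phi_j\|_4/c_j)\ge1$. Since $\|\hat\phi_j\|_s\le1\le\|\hat\phi_j\|_2$ and $\phi_{j+1}=Q^*\hat\phi_j$, (17) gives

$$\|\phi_{j+1}\|_4\le Ke^{\theta S_j},\qquad\|\hat\phi_j\|_s\ge e^{-CS_j}.$$

Thus $S_{j+1}\le\theta S_j+C+|\log c_{j+1}|$, and $(S_j)$ is bounded in $L^{1+\delta}(\mathbf P)$. In particular $\|\phi_k\|_4$ and $1/c_k$ are tight. It remains to bound $\sum_i\Delta_{i,k}(f)$ when $\eta_kf=0$ and $\|f\|_8\le1/\|\phi_k\|_4$.

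Put $z_j=Z_ju_j/Z_k$ and $w_j=\langle\phi_j,z_j^\pm\rangle$. Then $z_j=g_jQz_{j+1}/c_j$, $\|z_k\|_4\le1$ and $w_j\le w_{j+1}\le1$. If $w_i=0$ then $\Delta_{i,k}(f)=0$, so we consider only times with $w_i>0$.

The lower bound in (A1′), applied to $2w_{j+1}=\langle\hat\phi_j,Q|z_{j+1}|\rangle$, gives $\|z_{j+1}\|_s\le e^{CS_j}w_{j+1}$. By (17),

$$\|z_j\|_4\le e^{CS_j}\,\|z_{j+1}\|_4^\theta\,w_{j+1}^{1-\theta}. \tag{18}$$

Next, split $\hat\phi_j$ into two pieces according to which of $Qz_{j+1}^+$ and $Qz_{j+1}^-$ is smaller. One piece has $L^s$ quasi-norm at least $2^{-1/s}\|\hat\phi_j\|_s$. So (A1′) gives

$$w_{j+1}-w_j=\langle\hat\phi_j,\ Qz_{j+1}^+\wedge Qz_{j+1}^-\rangle\ge e^{-CS_j}\min_\sigma\|z_{j+1}^\sigma\|_s .$$

On the other hand, by (17),

$$w_{j+1}\le\|\phi_{j+1}\|_2\|z_{j+1}^\sigma\|_2\le e^{CS_j}\|z_{j+1}\|_4^\theta\|z_{j+1}^\sigma\|_s^{1-\theta}.$$

Let $d_j=\log(w_{j+1}/w_j)\ge1-w_j/w_{j+1}$ and $q_j=\log^+(\|z_j\|_4/w_j)$. The last three displays imply

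$$d_j\ge e^{-C(S_j+q_{j+1})},\qquad q_j\le\theta q_{j+1}+CS_j+d_j. \tag{19}$$

For $n\ge1$ put $\bar S_n=n^{-1}\sum_{j=k-n}^{k-1}S_j$ and $D=\log(1/w_{k-n})$. Since $q_k\le\log(1/w_k)$, summing the second inequality in (19) gives $\sum_{j=k-n}^kq_j\le C(n\bar S_n+D)$. The first inequality and Jensen's inequality then give

$$D/n\ge\exp\big(-C(\bar S_n+D/n)\big).$$

Distinguishing the cases $D\le n$ and $D>n$, we conclude that $D\ge ne^{-C\bar S_n}$.

Now let $i=k-n-1$ and $S_n'=\sum_{j=i}^{k-1}\theta^{j-i}S_j$. Iterating (18) gives $\|z_i\|_4\le e^{CS'_n}w_{i+1}^{1-\theta}$. Hence

$$\Delta_{i,k}(f)\le\|\phi_i\|_2\|z_i\|_4^2\le\exp\big(CS_n'-2(1-\theta)\,n\,e^{-C\bar S_n}\big).$$

The end of the proof adapts the tightness lemma of Del Moral and Jacod (2001b). Set $S_j=0$ for $j<0$, and choose $\chi>0$ with $(1-2\chi)(1+\delta)>1$. The variables $\bar S_n$ and $S'_n$ are bounded in $L^{1+\delta}(\mathbf P)$ uniformly in $n$ and $k$, and $\bar S_n\le2\bar S_{2^l}$ when $2^{l-1}<n\le2^l$. By Markov's inequality, the event

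$$\{C\bar S_n\le\chi\log n\ \text{ and }\ CS_n'\le n^{1-2\chi}\ \text{ for all }n\ge n_0\}$$

fails with probability at most a constant times

$$\sum_{l\ge\log_2n_0}(l-1)^{-1-\delta}+\sum_{n\ge n_0}n^{-(1-2\chi)(1+\delta)}.$$

This tends to $0$ as $n_0\to\infty$, uniformly in $k$. On the event, the terms with $n\ge n_0$ are bounded by the summable sequence $\exp(n^{1-2\chi}-2(1-\theta)n^{1-\chi})$. The other terms have $i\ge k-n_0$. By (5) and $\Delta_{k,k}(f)\le1$, each of them is at most $\prod_{j=i}^{k-1}c_j^{-1}$, which is tight by (2). □

## 4 Discussion and examples

### 4.1 Checking (B1)

For additive Gaussian noise, take $g(y|x)=\exp(-|y-h(x)|^2/2)$. Then $b_k\le|Y_k|^2+\pi(|h|^2)$. So (B1) holds for every $h\in L^2(\pi)$ and all stationary square integrable observations. The function $h$ may be bounded, periodic or discontinuous.

The tightness in Theorem 1 also holds for observations generated by the model from a law $\eta_0$ satisfying (A0), provided $\mathbf Eb_0<\infty$ for the stationary model. Indeed, the law of $(Y_k)_{k\ge r}$ then has a square integrable density with respect to the stationary one. The probability that (7) fails therefore remains uniformly small.

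### 4.2 Checking (A1)

A spectral gap gives only $\tau(M)=O(\log M)$. Each of the following two conditions supplies the missing factor. The first is a form of the uniform integrability of operators studied by Wu (2000); see also Glück (2020). The second is modelled on the drift condition of Whiteley (2013).

**Proposition 5.** *Suppose that $\alpha_m\to0$. Then (A1) holds in each of the following cases.*

*(a) There is $d\ge1$ such that, for every $\varepsilon>0$, some constant $C_\varepsilon$ satisfies $\|Q^{*d}u\|_2\le\varepsilon\|u\|_2+C_\varepsilon\|u\|_1$ for all $u\in L^2(\pi)$.*

*(b) There is $V\ge1$ with $\pi(V)<\infty$ and $QV\le K_0V$ for some $K_0\ge1$. Moreover, for every $\varepsilon\in(0,1)$ there are a set $D$ and a constant $K_D$ such that $QV\le\varepsilon V$ outside $D$ and $Q(x,\cdot\cap D)\le K_D\pi$ for $x\in D$.*

*Proof.* (a) Let $\varepsilon\le\frac12$ and $u\in\mathcal D(M)$. After $\lceil\log M/\log(1/\varepsilon)\rceil$ applications of $Q^{*d}$, we obtain a density $v$ with $\|v\|_2\le K':=1+2C_\varepsilon$. Such densities are uniformly integrable, so $\|Q^{*l}v-1\|_1\to0$ uniformly in $v$. Apply the hypothesis to $Q^{*l}v-1$, with $1/(4K')$ in place of $\varepsilon$. This gives $\|Q^{*(l+d)}v-1\|_2\le\frac12$ for some $l$ independent of $M$. Hence $\limsup\tau(M)/\log M\le d/\log(1/\varepsilon)$, and $\varepsilon$ is arbitrary.

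(b) Let $u,v\in\mathcal D(e^{Hm})$. Either the chain is in $D$ at two consecutive times up to $m$, or it spends at least $\lfloor m/2\rfloor$ of the times $0,\dots,m-1$ outside $D$. The first event contributes at most $mK_D$ to $Q^mv(x)$. By the drift inequalities, the second has probability at most $K_0^m\varepsilon^{\lfloor m/2\rfloor}V(x)$. Thus

$$\langle u,Q^mv\rangle\le mK_D+e^{2Hm}K_0^m\varepsilon^{\lfloor m/2\rfloor}\pi(V).$$

Taking $\varepsilon$ small gives (6). □

Case (a) holds if some power of $Q$ is compact on $L^2(\pi)$, by Ehrling's lemma. It holds if some power is bounded from $L^2(\pi)$ to $L^q(\pi)$ with $q>2$, by duality and the inequalities of Hölder and Young.

It also holds under the upper bound in (1) alone. If $h$ is the density of the absolutely continuous part of $\epsilon_+\mu$, then $|Q^*u|\le h\|u\|_1$ and $(Q^*u)^2\le h\|u\|_2^2$. Hence, for every $t>0$,

$$\|Q^*u\|_2\le\pi(h1_{h>t})^{1/2}\|u\|_2+t\|u\|_1 .$$

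Case (b) holds for $X_{k+1}=F(X_k)+\omega_{k+1}$ in $\mathbb R^d$, with standard Gaussian noise, if $F$ is locally bounded and $|F(x)|-|x|\to-\infty$. Take $V(x)=e^{|x|}$ and for $D$ a large ball. Harris' theorem gives $\pi(V)<\infty$ and $\alpha_m\to0$, and the density of $\pi$ is bounded below on balls. For this signal with a bounded observation function, Whiteley (2013, Section 3.1.2) confines the observations to a compact set. Theorem 1 gives tightness without that restriction.

### 4.3 A Doeblin signal with exponentially growing variance

The converse part of Theorem 1 uses a specially chosen sequence of observations. We do not claim that every signal violating (A1) also fails for observations drawn from the model. The following example shows that this can happen.

Let $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform measure $\pi$. With probability $\frac1{10}$, the next state is drawn from $\pi$. Otherwise $(x^0,x^1,x^2,\dots)$ moves to $(x^0,x^2,x^3,\dots)$. This is a Feller chain on a compact space, and $Q(x,\cdot)\ge\pi/10$. Let $g(y|x)=(2+yx^1)/4$ for $y=\pm1$, and take $\eta_0=\pi$ and $f(x)=x^0$.

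The observed coordinate is discarded at the next step, so $\eta_k=\pi$ and $c_k=\frac12$. Functions that are odd in $x^0$ have mean zero. Induction on $n=k-i$ therefore gives

$$\frac{Z_i}{Z_k}u_i(x)=\Big(\frac9{10}\Big)^n x^0\prod_{l=1}^n\Big(1+\frac{Y_{i+l-1}x^l}2\Big).$$

Whatever the observations,

$$\Delta_k(f)=\sum_{n=0}^k\Big(\frac{81}{80}\Big)^n .$$

So for a mixing chain, the lower bound in (1) can be dropped and the upper bound cannot.

## 5 The Gaussian case

Let $X_{k+1}=AX_k+\omega_{k+1}$ in $\mathbb R^d$, with i.i.d. centred Gaussian noise. Assume that $A$ has spectral radius less than one and that the stationary covariance $\Sigma$ is invertible. The largest canonical correlation between $X_0$ and $X_n$ under $\mathbb P_\pi$ is $\rho_n=\|\Sigma^{-1/2}A^n\Sigma^{1/2}\|$. It tends to $0$, and $\alpha_n\le\rho_n$.

If $\rho_n\le\rho$ with $0<\rho<1$, the hypercontractive inequality of Nelson (1973) and its reverse, due to Borell (1982), state that

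$$\|u\|_{1-\rho}\|v\|_{1-\rho}\le\langle u,Q^nv\rangle\le\|u\|_{1+\rho}\|v\|_{1+\rho}\qquad(u,v\ge0).$$

Thus (A1) holds by Proposition 5(a), even if the noise is degenerate. If the noise is nondegenerate, then $\rho_1<1$ and (A1′) holds with $K=1$. Every Gaussian or Dirac initial law satisfies (A0), because the covariance of $\eta_0Q^r$ tends to $\Sigma$. The stable Kalman model therefore needs no separate computation. Its likelihood may be replaced by any other satisfying (B0)–(B1), and polynomial test functions are allowed.

The same inequalities hold for countably many independent copies of a scalar autoregression with coefficient $0<|a|<1$. Both theorems then apply with $\eta_0=\pi$. In this model $Q^n(x,\cdot)$ and $Q^n(x',\cdot)$ are mutually singular unless $x-x'\in\ell^2$. Every local Doeblin set is therefore $\pi$-null.

## 6 Appendix

### 6.1 Proof of Proposition 2

We use the following observation twice. If $\langle u,\psi\rangle\le h$ for all $u\in\mathcal D(M)$, then $\pi(\psi>h)<1/M$. Otherwise the normalized indicator of $\{\psi>h\}$ would belong to $\mathcal D(M)$ and violate the bound.

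*(A1) implies $\alpha_m\to0$.* Fix $\delta\in(0,1)$ and $t=\tau(4/\delta)$. Let $|z|\le2$ and $\pi(z)=0$. If $\|z\|_1\ge\delta$, both functions $z^\pm/\|z^\pm\|_1$ belong to $\mathcal D(4/\delta)$, so $\|Q^{*t}z\|_1\le\frac12\|z\|_1$. Iterating from $z=u-\pi(u)$, we get $\alpha_m\le\delta$ for $m\ge t\lceil\log_2(2/\delta)\rceil$.

*(A1) implies (6).* Let $M=e^{Hm}$, $t=\tau(M^3)=o(m)$ and $v\in\mathcal D(M)$. Define

$$h_0=M,\quad h_{j+1}=\tfrac32\sqrt{h_j},\qquad v_0=v,\quad v_{j+1}=(Q^tv_j)\wedge h_{j+1}.$$

Then $v_j\le M\wedge h_j$, $\|v_j\|_1\le1$ and $h_j\le\frac94M^{2^{-j}}$. For $u\in\mathcal D(M^3)$,

$$\langle u,Q^tv_j\rangle\le\|Q^{*t}u\|_2\|v_j\|_2\le h_{j+1}.$$

By the observation, $\|Q^tv_j-v_{j+1}\|_1\le M\cdot M^{-3}$. Fix $J$ with $2^J\ge2H$. Then $\|Q^{Jt}v-v_J\|_1\le JM^{-2}$. For large $m$ we have $Jt\le m$, and $Q^*$ preserves $\mathcal D(M)$. Hence, for $u\in\mathcal D(M)$ and $m$ large,

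$$\langle u,Q^mv\rangle\le h_J+J/M\le\tfrac94e^{m/2}+J\le e^m.$$

*A consequence of (6).* Let $T\in\{Q,Q^*\}$ and $H\ge1$. For all large $m$,

$$0\le v\le e^{Hm},\quad\|v\|_1\le1\quad\Longrightarrow\quad\|(T^mv-e^m)^+\|_4\le e^{-Hm}. \tag{20}$$

Indeed, $v$ lies below an element of $\mathcal D(e^{Hm})$. So (6) with $8H$ in place of $H$, and the observation, give $\pi(T^mv>e^m)\le e^{-8Hm}$. Since $T^mv\le e^{Hm}$, (20) follows.

*The converse.* Fix $H\ge2$, and $j_0\ge2$ such that (20) holds for $m\ge2^{j_0}$. Let $u\in\mathcal D(M)$, and let $J\ge j_0$ be minimal with $M\le\exp(H2^J)$. For $m=2^J,2^{J-1},\dots,2^{j_0}$ in turn, apply $Q^{*m}$ and truncate the result at $e^m$. Inequality (20) applies at each stage, because $e^m\le e^{Hm/2}$. After a total of $n\le2^{J+1}$ steps we have

$$Q^{*n}u=v+\psi,\qquad0\le v\le M_1:=\exp(2^{j_0}),\qquad\|\psi\|_2\le\sum_{j\ge2}e^{-H2^j}\le\tfrac14 .$$

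Then $\|Q^{*(n+l)}u-1\|_2\le M_1\sqrt{\alpha_l}+\frac14$, which is at most $\frac12$ for some $l$ independent of $M$. So $\limsup\tau(M)/\log M\le4/H$, and $H$ is arbitrary. □

### 6.2 Regularity lemma

**Lemma 1.** *Assume (A1) and let $\Lambda>0$. There is a constant $K$ with the following property. Let $T\in\{Q,Q^*\}$ and $W>0$, and let $\psi_0,\dots,\psi_n$ be nonnegative functions such that*

$$\psi_m\le T\psi_{m+1}\ \ (m<n),\qquad\|\psi_m\|_1\le We^{\Lambda m}\ \ (m\le n),\qquad\|\psi_n\|_8\le We^{\Lambda n}.$$

*Then $\|\psi_0\|_4\le KW$.*

*Proof.* We may take $W=1$. Put $B=3\Lambda+1$ and $\varrho_m=\|(\psi_m-e^{Bm})^+\|_4$. First,

$$\varrho_n^4\le e^{-4Bn}\|\psi_n\|_8^8\le1.$$

Choose $m_0\ge1$ such that (20) holds with $H=3B$ for all $m\ge m_0$. Let $m\ge m_0$ and $m'\in\{2m,2m+1\}$, with $m'\le n$. Since $m'\le3m$, the function

$$v=e^{-3\Lambda m}\,T^{m'-2m}\big(\psi_{m'}\wedge e^{Bm'}\big)$$

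satisfies the hypotheses of (20). Moreover

$$\psi_m\le T^{m'-m}\psi_{m'}=e^{3\Lambda m}\,T^mv+T^{m'-m}\big((\psi_{m'}-e^{Bm'})^+\big).$$

Therefore $\varrho_m\le e^{3\Lambda m-3Bm}+\varrho_{m'}\le e^{-m}+\varrho_{m'}$.

Start from $n$ and halve the index, rounding down, as long as it is at least $2m_0$. We reach an index $m<2m_0$ with $\varrho_m\le1+\sum_{l\ge1}e^{-l}\le2$. Hence $\|\psi_0\|_4\le\|\psi_m\|_4\le e^{2Bm_0}+2$. □

### 6.3 Overlap lemma

**Lemma 2.** *Assume (B0) and $\alpha_n\to0$, and let $K\ge2$. There is an integer $m\ge1$, depending only on $K$ and $(\alpha_n)$, with the following property. Let $u,v,v'$ be nonnegative integrable functions, each with $L^2$ norm at most $K$ times its $L^1$ norm. Then, for all $j$ and all $t\ge j$,*

$$\langle u,\ L_{j,j+m}v\wedge L_{j,j+m}v'\rangle\ge\tfrac18\,e^{-64K^4b[j,j+m)}\,\|u\|_1\min(\|v\|_1,\|v'\|_1), \tag{21}$$

$$\langle u,L_{j,t}1\rangle\ge\tfrac1{16}\,e^{-64K^4b[j,(j+m)\wedge t)-2b[j,t)}\,\|u\|_1. \tag{22}$$

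*Proof.* We may assume that the three $L^1$ norms equal $1$ and that the sums of the $b_l$ involved are finite. Put $M=4K^2$. Since $\pi(u1_{u>2K^2})\le\frac12$, the function $u$ dominates one half of an element of $\mathcal D(M)$, and so do $v$ and $v'$. At the cost of a factor $\frac14$, we may thus assume $u,v,v'\in\mathcal D(M)$.

Choose $m$ with $M^2\alpha_m\le\frac18$. Let

$$S=\sum_{l=0}^{m-1}|\log g_{j+l}(X_l)|,\qquad s=4M^2\,b[j,j+m).$$

Markov's inequality gives $\mathbb P_\pi(S>s)\le1/(4M^2)$. From $L_{j,j+m}v(x)=\mathbb E_x[e^{-S}v(X_m)]$ we get

$$e^s\,(L_{j,j+m}v\wedge L_{j,j+m}v')(x)\ge1-|Q^mv(x)-1|-|Q^mv'(x)-1|-M\,\mathbb P_x(S>s).$$

The integral of the right-hand side against $u\pi$ is at least $1-2M^2\alpha_m-\frac14\ge\frac12$. This proves (21).

For (22), replace $g_l$ by $1$ for $l\ge t$, which reduces the proof to the case $t\ge j+m$. By the inequalities of Jensen and Markov, $L_{j+m,t}1\ge e^{-2b[j+m,t)}$ on a set $E$ with $\pi(E)\ge\frac12$. Apply (21) with $v=v'=1_E$. □
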